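# ON EXACTLY NORMAL SEQUENTIAL DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We show that randomized stopping rules can make the error of a nonparametric estimator exactly normal, with mean zero and prescribed variance $\sigma^2$, and we study the number $N$ of observations this requires. For a bounded functional on any i.i.d. model and $0<r<\frac12$, such a rule exists with $\Pr\{N>n\}=O(n^{-r})$ uniformly if and only if the functional is uniformly estimable at rate $n^{-r}$ from fixed samples. For densities on $[0,1]$ which are bounded below and lie in a known Hölder ball of order $s$, we obtain fixed-width intervals with exact coverage for the density at a given point, at the mode, and (if $s\ge\frac12$) at the median, with $N$ of the minimax order in probability.

For the same class, an estimate of the distribution function whose error is exactly $\sigma$ times a Brownian motion exists if and only if $s>\frac12$. At interior densities $f$, the least possible $N$ is, in probability, of order $\sigma^{-2s/(2s-1)}$ when $\frac12<s<1$, and asymptotic to $\kappa(f)\sigma^{-2}$, with $\kappa$ explicit, when $s>1$. In all these density problems, every exact rule has $EN=\infty$ at every interior density.

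## Introduction

Stein (1945) showed that a random sample size allows one to estimate a normal mean with an error whose distribution is completely known. Sequential density estimation has pursued the same goal asymptotically. For estimators $\hat f_n$ of kernel type, and estimators $T_n$ of a possibly unknown point $x_0$, Carroll (1975) proved asymptotic normality under random sample sizes for

$$\hat f_N(T_N)-f(x_0),\tag{1.1a}$$

$$\hat f_N(T_N)-(\text{the smoothed density at }T_N).\tag{1.1b}$$

He then derived intervals of width $2d$ whose coverage tends to $1-\alpha$ at each fixed $f$. Later asymptotic treatments include Stute (1983) for intervals, Xu and Martinsek (1995) for bands, and Efromovich (1995) for integrated risk.

There are good reasons to expect nothing better than an approximation. No fixed-sample density estimator is unbiased (Rosenblatt (1956)). At the optimal rate the bias cannot be made uniformly negligible (Derumigny and Schmidt-Hieber (2023)), and locally uniform limit distributions do not exist (Pfanzagl (2000)). Carroll's result for (1.1a) accordingly undersmooths and gives up the optimal rate. A random sample size can remove the bias (Rychlik (1995), Rhee and Glynn (2015)), but these constructions leave the distribution of the error unknown.

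In this paper we obtain exact counterparts of (1.1a) and (1.1b). For a functional $\theta$, we first seek a rule such that, throughout the model,

$$\hat\theta_N-\theta\quad\text{has the distribution }\mathcal N(0,\sigma^2).\tag{1.2}$$

Section 2 treats bounded functionals on arbitrary models and rates of polynomial type slower than $n^{-1/2}$. We prove that the attainable orders of $\Pr\{N>n\}$ are precisely the attainable rates of estimation. No linearity or convexity is needed. Section 3 applies this to the density at a known or unknown point, over a known Hölder ball of densities bounded below.

In the last two sections we seek, on the same class, a random function $Y$ with

$$Y(x)=\int_0^x f(t)\,dt+\sigma W(x),\qquad 0\le x\le1,\tag{1.3}$$

where $W$ is exactly a standard Brownian motion. All kernel estimates computed from $Y$ are then jointly normal about the smoothed density, and every finite-sample result for the white noise model applies to $Y$ unchanged. The closest result is that of Nussbaum (1996): for smoothness $s>\frac12$, a sample of fixed size is asymptotically equivalent to white noise with drift $\sqrt f$. Brown and Zhang (1998) showed that this threshold is sharp. The exact problem has two thresholds. It is solvable if and only if $s>\frac12$, but the usual order $\sigma^{-2}$, attainable for $s>1$, is unattainable for $s<1$. For $s>1$ one rule attains the best constant at every interior density.

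Our methods owe much to the problem of simulating one coin from another. Keane and O'Brien (1994) introduced the successive correction of residuals which underlies Lemma 2.2. The tail of $N$ was related to smoothness and polynomial approximation by Holtz, Nazarov and Peres (2011) for coins, and by Taylor (2026) for dice. Li and Liu (2026) reproduce one experiment exactly by sampling another sequentially, for finitely many states. We know of no earlier rule satisfying (1.2) for a density, or (1.3).

Our rules are randomized and are not designed for ease of computation. Unlike Carroll's, they use a known bound on the smoothness norm and have infinite expected sample size; we show that neither feature can be avoided. For (1.3) at $s=1$, our upper and lower bounds differ by a factor $(\log 1/\sigma)^{1/2}$.

## A First Class of Stopping Rules

Let $X_1,X_2,\dots$ be independent with law $P\in\mathcal P$, and let $\theta=\theta(P)$ take values in a compact interval $\Theta$. A *rule* consists of a randomized stopping time $N\ge1$, almost surely finite under every $P$, and an output determined by $X_1,\dots,X_N$ and the randomization. Its *cost* is $N$. Subroutines always use fresh observations and fresh randomization. Constants $c,C>0$ may change from line to line. In each section the proofs follow the statements.

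**DEFINITION 2.1.** A rule is *exact* if (1.2) holds for every $P\in\mathcal P$. A *rate* is a function $\psi:(0,\infty)\to(0,\infty)$ such that, for some $0<r_0\le r_1<\frac12$,

$$u^{-r_1}\le\psi(un)/\psi(n)\le u^{-r_0}\qquad(u\ge1,\ n>0).$$

Its inverse function $\nu$ then satisfies

$$u^{1/r_1}\le\nu(\delta/u)/\nu(\delta)\le u^{1/r_0}\qquad(u\ge1,\ \delta>0).\tag{2.1}$$

We call $\theta$ *estimable at rate* $\psi$ if there are a constant $C_0$ and possibly randomized estimators $\theta_n$, based on $n$ observations, with

$$\sup_P P\{|\theta_n-\theta|>C_0\psi(n)\}\le\tfrac14\qquad(n\ge1).\tag{2.2}$$

We first improve the tails of $\theta_n$. We then convert accurate estimates of a probability into a coin having exactly that probability, and use such coins for rejection sampling.

**LEMMA 2.1.** Assume (2.2). For $0<\delta\le1$ there is an estimator $U_\delta$, of fixed cost at most $C\nu(\delta)$, such that $E\exp\{(U_\delta-\theta)^2/\delta^2\}\le2$ for all $P$.

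**LEMMA 2.2.** Given $0<r_1<\frac12$, there are $p\ge2$ and $0<\beta\le\frac12$ with the following property. Let $a=a(P)>0$, and suppose that $A_0,A_1,\ldots\in[0,1]$ are outputs of rules with

$$\|A_k-a\|_{L^p}\le\beta^{k+2}a\quad\text{for all }P.$$

Then some rule produces a coin with success probability exactly $a/2$. If the mean cost of $A_k$ is at most $c_k=c_k(P)$, where $c_k\le\beta^{1/r_1}c_{k+1}$, then the cost $M$ of the coin satisfies

$$E\min(1,M/n)\le\sum_{k\ge0}\beta^k\min(1,2c_k/n).\tag{2.3}$$

**LEMMA 2.3.** Assume (2.2). Let $0<\sigma\le1$, let $u$ be a given real number, and put $x=\theta/\sigma-u$. There is a coin with success probability $\frac12e^{-x^2}$ whose cost satisfies

$$E\min(1,M/n)\le C(1+|x|)^{1/r_0}\psi(n)/\sigma .$$

**STOPPING RULE 2.1.** Compute $U=U_\sigma$ once. Draw $y$ from $\mathcal N(0,2)$ and toss the coin of Lemma 2.3 with $u=U/\sigma+y/2$. Repeat the draw and the toss until the first success. Then stop and report $\hat\theta_N=U+\sigma y$.

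The next lemma goes in the opposite direction.

**LEMMA 2.4.** Given an exact rule, put $\Delta_n=\sup_PE\{(N\wedge n)/n\}^{1/2}$. There is an estimator based on $32n$ observations whose error exceeds $C\Delta_n$ with probability at most $\frac14$ under every $P$. Here $C$ depends only on $\sigma$ and $\Theta$.

**THEOREM 2.1.** For a bounded functional $\theta$ and a rate $\psi$, the following are equivalent.

(a) $\theta$ is estimable at rate $\psi$.

(b) There is a constant $C$ such that, for every $0<\sigma\le1$, some exact rule satisfies

$$\sup_PP\{N>n\}\le C\psi(n)/\sigma\qquad(n\ge1).\tag{2.4}$$

(c) For some $\sigma>0$, some exact rule satisfies $\sup_PP\{N>n\}=O(\psi(n))$.

Under (a), Stopping Rule 2.1 satisfies (b).

**REMARK 2.1.** By (2.4), $N/\nu(\sigma)$ is bounded in probability, uniformly in $P$ and $\sigma\le1$. Since $\nu(\sigma)$ is the sample size at which $\theta_n$ has error of order $\sigma$, exactness costs only a constant factor in each quantile of $N$.

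**PROOF OF LEMMA 2.1.** We intersect intervals of different confidence levels, as in Devroye, Lerasle, Lugosi and Oliveira (2016). Let $\eta=\delta/C_1$. For each $j\ge0$ with $2^j\eta<|\Theta|$, put $n_j=\lceil\nu(2^j\eta/C_0)\rceil$. Let $I_j$ be the closed interval of half-length $2^j\eta$ about the median of $8\cdot4^j+1$ copies of $\theta_{n_j}$. For the remaining $j$, let $I_j=\Theta$. Hoeffding's inequality gives $P\{\theta\notin I_j\}\le\exp(-4^j)$.

Let $U_\delta$ be the midpoint of the first nonempty set $\bigcap_{i\ge j}I_i$. Then

$$P\{|U_\delta-\theta|>2^{j+1}\eta\}\le\sum_{i\ge j}\exp(-4^i)\le2\exp(-4^j),$$

which gives the exponential moment for a large absolute constant $C_1$. By (2.1), $n_j\le C2^{-j/r_1}\nu(\delta)$; the rounding is absorbed because $2^j\eta<|\Theta|$. Since $1/r_1>2$, the total cost is at most $C\nu(\delta)$.

**PROOF OF LEMMA 2.2.** Fix $2<q<1/r_1$, put $\gamma=q/2-1$, and take $p=\max(2,2/\gamma)$. We choose $\beta$ small; the constants below do not depend on $\beta$ or $k$.

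Define rules with outputs $V_k\in[0,2]$ recursively. Let $\bar V_{ik}$ be the average of $\lceil\beta^{-q(k-i)}\rceil$ independent copies of $V_i$, and let $V_k$ be the point of $[0,2A_k]$ nearest to

$$W_k=\beta^{-k}\Big(A_k\sum_{i\le k}\beta^i-\sum_{i<k}\beta^i\bar V_{ik}\Big).$$

Put $v_k=EV_k$. Define $w_k$ by the formula for $W_k$, with $a$ and $v_i$ in place of $A_k$ and $\bar V_{ik}$. Then

$$w_0=a,\qquad w_{k+1}=a+(w_k-v_k)/\beta.\tag{2.5}$$

We show by induction that $|w_k-a|\le a/2$. Write $W_k=w_k+\zeta-\xi$, where

$$\zeta=\beta^{-k}(A_k-a)\sum_{i\le k}\beta^i,\qquad \xi=\sum_{i<k}\beta^{i-k}(\bar V_{ik}-v_i).$$

We have $E|\zeta|\le2\beta^2a$ and $E\xi=0$. Since $\|V_i\|_p\le2\|A_i\|_p\le4a$, the Marcinkiewicz–Zygmund inequality gives

$$\|\xi\|_p\le Ca\sum_{l\ge1}\beta^{\gamma l}\le Ca\beta^\gamma .$$

If $|w_k-a|\le a/2$, then

$$|V_k-W_k|\le(|\xi|-a/2)_++|\zeta|+2|A_k-a|.$$

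The first term has mean at most $(a/2)^{1-p}E|\xi|^p\le C\beta^2a$. Hence

$$|v_k-w_k|\le E|V_k-W_k|+E|\zeta|\le C\beta^2a\le\beta a/2$$

for small $\beta$, and (2.5) completes the induction.

Thus $\beta^kw_k\to0$, which says that $\sum_k(1-\beta)\beta^kv_k=a$. Choose $k$ with probability $(1-\beta)\beta^k$, compute $V_k$, and declare success with probability $V_k/2$. This is the required coin.

The mean cost $e_k$ of $V_k$ satisfies $e_k\le c_k+2\sum_{i<k}\beta^{-q(k-i)}e_i$. If $\beta$ is so small that $4\sum_{l\ge1}\beta^{(1/r_1-q)l}\le1$, induction gives $e_k\le2c_k$. This proves (2.3).

**PROOF OF LEMMA 2.3.** Take $p,\beta$ from Lemma 2.2, and put $a=e^{-x^2}$, $\varepsilon=\beta^{k+2}$ and $c=1/(12p)$. Compute successively

$$v=U_\sigma/\sigma-u,\qquad \eta=c\varepsilon/\lceil1+|v|\rceil,\qquad w=U_{\sigma\eta}/\sigma-u,\qquad A_k=e^{-w^2}.$$

Write $v=x+Z_1$, $w=x+\eta Z_2$ and $S=1+Z_1^2+Z_2^2$. Lemma 2.1, applied conditionally at the second stage, gives $Ee^S\le4e$. Since $|x|\eta\le c\varepsilon(1+|Z_1|)$, we have $|w^2-x^2|\le3c\varepsilon S$. By convexity,

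$$|A_k/a-1|\le e^{3c\varepsilon S}-1\le(\varepsilon/4)e^{S/p}.$$

Therefore $\|A_k-a\|_p\le\varepsilon a$.

By (2.1), the mean cost of $A_k$ is at most $c_k=C(1+|x|)^{1/r_0}\nu(\sigma\beta^{k+2})$, and $c_k\le\beta^{1/r_1}c_{k+1}$. Also by (2.1),

$$\min\{1,\nu(\delta)/n\}\le\min\{1,\psi(n)^2/\delta^2\}.\tag{2.6}$$

The result follows from (2.3), because $\sum_k\beta^k\min(1,t^2\beta^{-2k})\le Ct$ for $t>0$.

**PROOF OF LEMMA 2.4.** It suffices to estimate $\pi=P\{\hat\theta_N>0\}=\Phi(\theta/\sigma)$, since $\Phi^{-1}$ is Lipschitz on $\Phi(\Theta/\sigma)$. We use random truncation as in Rhee and Glynn (2015). Let $J\in\{1,\dots,n\}$ be independent of the rule, with $P\{J\ge j\}=j^{-1/2}$. Run the rule for at most $J$ observations and put

$$Z=N^{1/2}I\{N\le J,\ \hat\theta_N>0\}.$$

Then $|EZ-\pi|\le P\{N>n\}\le\Delta_n$ and $EZ^2\le n^{1/2}\Delta_n$. The mean cost is

$$\sum_{j\le n}j^{-1/2}P\{N\ge j\}\le2n^{1/2}\Delta_n .$$

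An average of $\lceil n^{1/2}/\Delta_n\rceil$ copies has variance at most $\Delta_n^2$ and mean cost at most $4n$. With probability at least $1-\frac18-\frac19$, it costs at most $32n$ and lies within $4\Delta_n$ of $\pi$. Abandon the computation if it requires more than $32n$ observations.

**PROOF OF THEOREM 2.1.** Assume (a) and use Stopping Rule 2.1. Condition on $U$, and put $\mu=(\theta-U)/\sigma$. If $\varphi$ is the standard normal density, the density of proposing and accepting $y$ in one round is

$$\frac{e^{-y^2/4}}{\sqrt{4\pi}}\cdot\frac12e^{-(\mu-y/2)^2}=2^{-3/2}e^{-\mu^2/2}\varphi(y-\mu).$$

The accepted $y$ is therefore $\mathcal N(\mu,1)$, and the rule is exact.

The conditional mean number of rounds is $2^{3/2}e^{\mu^2/2}$. The function $\min(1,\cdot/n)$ is subadditive. Wald's identity and Lemma 2.3, with (2.6) for the cost of $U$, give

$$P\{N>n\}\le E\min(1,N/n)\le C\,\frac{\psi(n)}\sigma\Big(1+E\big[e^{\mu^2/2}(1+|\mu|)^{1/r_0}\big]\Big).$$

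Since $Ee^{\mu^2}\le2$, (b) follows, and (b) contains (c).

For any rule,

$$E(N\wedge n)^{1/2}\le\sum_{j\le n}j^{-1/2}P\{N\ge j\}.\tag{2.7}$$

Under (c), the bound $\psi(j)\le(n/j)^{r_1}\psi(n)$ gives $\Delta_n\le C\psi(n)$. Lemma 2.4 yields (a), the first few sample sizes being covered by the boundedness of $\theta$.

## The Density at a Known or Unknown Point

Fix $s>0$ and $0<b<1<L$. With $k=\lceil s\rceil-1$, put

$$\|f\|_{C^s}=\sum_{j=0}^k\|f^{(j)}\|_\infty+\sup_{x\ne y}\frac{|f^{(k)}(x)-f^{(k)}(y)|}{|x-y|^{s-k}} .$$

**DEFINITION 3.1.** For the rest of the paper, the model is the class $\mathcal F$ of densities on $[0,1]$ with $f\ge b$ and $\|f\|_{C^s}\le L$. We call $f$ *interior* if $\min f>b$ and $\|f\|_{C^s}<L$. Put $r=s/(2s+1)$ and

$$\begin{aligned}
\theta_1(f)&=f(x_0)\ \text{ for a given }x_0\in[0,1],&\qquad\psi_1(n)&=n^{-r},\\
\theta_2(f)&=f(\text{median of }f),&\psi_2(n)&=n^{-r},\\
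\theta_3(f)&=\max f,&\psi_3(n)&=\{\log(e^2+n)/n\}^r .
\end{aligned}$$

The class $\mathcal F$ is compact in the supremum norm, and the uniform density is interior.

**LEMMA 3.1.** Let $f,g$ be positive densities with $\int(g-f)^2/f\le1/n$. For any rule which terminates under both, and any event $A$ determined by its output,

$$|P_f(A)-P_g(A)|\le C\,E_f\{(N\wedge n)/n\}^{1/2},$$

where $C$ is an absolute constant.

**THEOREM 3.1.** Let $i\in\{1,2,3\}$, and assume $s\ge\frac12$ if $i=2$.

(a) For $0<\sigma\le1$ there is an exact rule for $\theta_i$ with $\sup_fP_f\{N>n\}\le C\psi_i(n)/\sigma$ for all $n\ge1$.

(b) No exact rule for $\theta_i$ has $\sup_fP_f\{N>n\}=o(\psi_i(n))$.

(c) For each interior $f$ there is $c(f)>0$ such that every exact rule for $\theta_i$ satisfies

$$\limsup_{n\to\infty}\,n^rP_f\{N>n\}\ge c(f)/\sigma .$$

In particular, $E_fN^r=\infty$.

Taking $\sigma=d/\Phi^{-1}(1-\alpha/2)$ gives the following.

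**COROLLARY 3.1.** Under the conditions of Theorem 3.1, for $0<\alpha<1$ and $0<d\le\Phi^{-1}(1-\alpha/2)$ there is a rule with

$$P_f\{|\hat\theta_N-\theta_i(f)|\le d\}=1-\alpha\quad\text{for every }f\in\mathcal F .$$

As $d\to0$, uniformly in $f$, we have $N=O_p(d^{-2-1/s})$ for $i=1,2$, and $N=O_p(d^{-2-1/s}\log(1/d))$ for $i=3$.

**REMARK 3.1.** For $s=2$ and $i=1,2$, the order is $d^{-5/2}$. Carroll's interval requires bandwidths with $n\varepsilon_n^5\to0$, and hence a sample size of larger order in probability.

**REMARK 3.2.** The bound $L$ cannot be dropped. Without it, a bump of fixed small height and width $1/n$ is an admissible perturbation in the proof below. The left side in Lemma 3.1 then stays bounded away from zero while the right side tends to zero. The same argument applies, with $\sigma$ replaced by $\sigma/\sqrt2$, to the average of two runs, so no repetition can help. For (1.3), see Remark 5.1.

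**PROOF OF LEMMA 3.1.** Let $\Gamma_j=\prod_{i\le j}g(X_i)/f(X_i)$. Then

$$P_f(A)-P_g(A)=E_f[I_A(1-\Gamma_N)]\le E_f(1-\Gamma_N)_+,$$

and the same bound holds for the complement of $A$. Let $\tau$ be the minimum of $N$, $n$, and the first $j$ with $\Gamma_j>2$. Then

$$(1-\Gamma_N)_+\le|\Gamma_\tau-1|+I\{N>n\}.$$

The predictable quadratic variation of $\Gamma$ up to $\tau$ is at most $4(N\wedge n)/n$. Now use the inequality $E\sup|M_j|\le CE\langle M\rangle^{1/2}$ for martingales starting at zero (Burkholder and Gundy (1970)).

**PROOF OF THEOREM 3.1.** Standard kernel or wavelet estimators, corrected at the boundary, attain

$$\sup_{f,x}E|\hat f_n(x)-f(x)|\le Cn^{-r},$$

and, with another bandwidth, $\sup_fE\|\hat f_n-f\|_\infty\le C\psi_3(n)$ (Giné and Nickl (2016), Chapter 5). This gives (2.2) for $i=1,3$. For $i=2$, evaluate $\hat f_n$ at the median of an independent sample. Since $f\ge b$, that median has error $O_p(n^{-1/2})$ uniformly. It contributes $O_p(n^{-(s\wedge1)/2})$, which is $O_p(n^{-r})$ when $s\ge\frac12$. Theorem 2.1 proves (a).

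For (c), let $\omega$ be smooth and supported in $[-1,1]$, with $\omega(0)=1$ and $\int_{-1}^0\omega=\int_0^1\omega=0$. According as $i=1,2,3$, let $x_*$ be $x_0$, the median, or a maximizer of $f$. Put

$$g(x)=f(x)+\lambda h^s\omega\big((x-x_*)/h\big),\qquad h=n^{-1/(2s+1)} .$$

For small $\lambda=\lambda(f)$ and large $n$, we have $g\in\mathcal F$ and $\int(g-f)^2/f\le1/n$. Moreover $\theta_i(g)\ge\theta_i(f)+\lambda n^{-r}$, the median being unchanged when $i=2$. Lemma 3.1 with $A=\{\hat\theta_N>\theta_i(f)\}$ gives

$$E_f(N\wedge n)^{1/2}\ge c\lambda n^{1/2-r}/\sigma$$

for large $n$. With (2.7), this proves (c), and hence (b) for $i=1,2$.

If (b) failed for $i=3$, then (2.7) and Lemma 2.4 would give estimators with error $o(\psi_3(n))$ with probability at least $\frac34$. Take $h=(c\log n/n)^{1/(2s+1)}$, and add to the uniform density one of $m=\lfloor1/(2h)\rfloor$ disjoint bumps of the above form. Each raises the maximum by at least $\lambda h^s$, which is of order $\psi_3(n)$. For $n$ observations, the chi-square divergence of the equal mixture of these alternatives from the uniform law is at most $m^{-1}\exp(Cnh^{2s+1})$. This tends to zero for small $c$, a contradiction.

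## A Second Class of Stopping Rules

We now estimate the whole function. In this section and the next, $n=\sigma^{-2}$, and $Q_f$ denotes the law of (1.3).

**DEFINITION 4.1.** A *white noise rule* is a rule whose output has law $Q_f$ for every $f\in\mathcal F$. Put

$$D(f,g)=\int f\log\frac fg,\qquad R(f,g)=\frac{\|f-g\|_2^2}{2D(f,g)},\qquad\kappa(f)=\sup_{g\in\mathcal F,\ g\ne f}R(f,g).$$

Since $D(f,g)\ge\int(f-g)^2/\{2\max(f,g)\}$, we have $\kappa\le L$. For interior $f$ and smooth $\omega\ne0$ with $\int\omega=0$, the ratio $R(f,f+u\omega)$ tends to $\int\omega^2\big/\int(\omega^2/f)$ as $u\to0$. Concentrating $\omega$ near a maximizer of $f$ shows that $\kappa(f)\ge\max f$.

**DEFINITION 4.2.** A *trial* is a rule which either fails or produces a path $Y$. Write $\tilde Q_f(A)=P_f\{\text{success},\ Y\in A\}$. The trial is *dominated at* $f$ if $\tilde Q_f\le Q_f$.

Our plan is to build a dominated trial which seldom fails, and to supply the missing part of $Q_f$ when it does.

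**LEMMA 4.1.** Let $s>\frac12$, and suppose that a trial is dominated at every $f\in\mathcal F$. Given an integer $k$ and $0<\eta<1$, there is a white noise rule which starts by running the trial and, whenever the trial succeeds at cost at most $k$, stops there with conditional probability $1-\eta$.

**LEMMA 4.2.** Let $0<\varepsilon\le1$, $\Lambda>0$ and $\tau=(1+\varepsilon)\Lambda$. There is a sub-Markov kernel which, for every $a\in[0,\Lambda]$, maps the Poisson law of mean $\tau a$ to a measure bounded above by $\mathcal N(a,1)$ and having mass at least $1-Ce^{-c\Lambda^2}$. The constants depend only on $\varepsilon$.

Divide $[0,1]$ into $m$ equal cells, and let $\bar f$ be obtained by averaging $f$ over each cell. The *histogram trial* with parameters $(m,\Lambda,\varepsilon)$ takes a Poisson number of observations, with mean $\tau(nm)^{1/2}$. The cell counts are independent and Poisson, with means $\tau a_j$, where $a_j$ is $(nm)^{1/2}$ times the probability of cell $j$. Apply Lemma 4.2 to each count, and fail if any application fails. Otherwise, from the results $y_j$, give $Y$ the increment $\sigma m^{-1/2}y_j$ over cell $j$, and interpolate with independent Brownian bridges scaled by $\sigma$. If $\|f\|_\infty(n/m)^{1/2}\le\Lambda$, then

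$$\tilde Q_f\le Q_{\bar f},\qquad P_f\{\text{failure}\}\le Cme^{-c\Lambda^2}.\tag{4.1}$$

**LEMMA 4.3.** Let $s>\frac12$ and $\gamma=\sigma^{-1}m^{-(s\wedge1)(1-1/(2s))}$. There is a rejection step, using only the path, with the following property. For each $f\in\mathcal F$ at which a trial satisfies $\tilde Q_f\le Q_{\bar f}$, adding the step makes the trial dominated at $f$ and increases its failure probability by at most $C(\gamma+\gamma^2)$.

**STOPPING RULE 4.1.** Let $s>1$ and $0<\delta<\varepsilon/2<\frac12$.

(i) From $\lceil n^{1/2}\rceil$ observations compute an estimate of $f$ which is uniformly consistent in the supremum norm. Let $g$ be the nearest member of a fixed finite $\delta/2$-net of $\mathcal F$. Put

$$\mathcal G=\{h\in\mathcal F:\|h-g\|_\infty\ge\varepsilon\},\qquad B=\varepsilon+\max\Big\{\|g\|_\infty,\ \sup_{h\in\mathcal G}R(g,h)\Big\}.$$

(ii) Run the histogram trial with $m=\lceil n/\log^2n\rceil$ and $\Lambda=B(n/m)^{1/2}$, followed by the step of Lemma 4.3.

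(iii) Declare failure unless the observations $X_i$ and the path $Y$ of step (ii) satisfy

$$\prod_i\frac{h(X_i)}{g(X_i)}\le\frac{dQ_h}{dQ_g}(Y)\quad\text{for all }h\in\mathcal G.\tag{4.2}$$

(iv) Complete this trial by Lemma 4.1, with $k=\lceil n^2\rceil$ and $\eta=\varepsilon$.

**THEOREM 4.1.** White noise rules exist for every $\sigma>0$ if $s>\frac12$. Moreover:

(a) If $s>1$, then $\varepsilon$ and $\delta$ can be chosen as functions of $\sigma$ so that Stopping Rule 4.1 is a white noise rule and, at every interior $f$,

$$\sigma^2N\to\kappa(f)\quad\text{in probability as }\sigma\to0.$$

(b) If $\frac12<s<1$, then for each $\varepsilon>0$ there are a constant $C$ and white noise rules such that, for small $\sigma$,

$$\sup_fP_f\{N>C\sigma^{-2s/(2s-1)}\}\le\varepsilon .$$

For $s=1$, the same holds with the bound $C\sigma^{-2}(\log 1/\sigma)^{1/2}$.

**REMARK 4.1.** Carroll's global stopping rule is governed by $\max f$. The constant required for exactness can be larger. For example, $D(1,1+u\omega)=\frac12u^2\int\omega^2-\frac13u^3\int\omega^3+O(u^4)$, so that $\kappa>1$ at the uniform density.

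The proofs use two standard facts (Giné and Nickl (2016), Chapters 2 and 4). First, $\mathcal F$ has metric entropy at most $Cu^{-1/s}$ at scale $u$. Second, let $s>\frac12$ and let $\mathcal H\subset L^2$ satisfy this entropy bound and have radius at most $\rho$. By Dudley's theorem, $h\mapsto\int h\,dW$ has a continuous version on $\mathcal H$, and

$$E\sup_{h\in\mathcal H}\Big|\int h\,dW\Big|\le C\rho^{1-1/(2s)}.\tag{4.3}$$

This supremum has all exponential moments. We may thus take $\ell_f(y)=(dQ_f/dQ_1)(y)$ positive and continuous in $f\in\mathcal F$ for every $y$, and $M(y)=\max_f\ell_f(y)$ is $Q_1$-integrable. These are the versions used in (4.2).

**PROOF OF LEMMA 4.1.** Make the trial fail if it requests more than $k$ observations. This preserves domination. A density of $\tilde Q_f$ with respect to $Q_1$ is then

$$\tilde\ell_f(y)=\frac{d\tilde Q_1}{dQ_1}(y)\;E_1\Big[\prod_{i\le k}f(X_i)\ \Big|\ \text{success},\ Y=y\Big].$$

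Using a regular conditional distribution, it is continuous in $f$. Domination on a countable dense subset of $\mathcal F$ gives $\tilde\ell_f\le\ell_f$ for all $f$, outside one null set of paths. On that set put $\tilde\ell_f=0$. For each $y$, the function

$$a(f,y)=\{\ell_f(y)-(1-\eta)\tilde\ell_f(y)\}/M(y)\in(0,1]$$

is continuous on the compact set $\mathcal F$.

Let $\hat f_j\in\mathcal F$ be uniformly consistent estimators. Then $a(\hat f_j,y)/a(f,y)\to1$ in every $L^p$, uniformly in $f$. The sample size needed for a given accuracy can be chosen measurably in $y$, from the minimum and the modulus of continuity of $a(\cdot,y)$. Lemma 2.2, with $r_1=\frac13$, therefore supplies a coin with success probability $a(f,y)/2$.

Propose paths with $Q_1$-density proportional to $M$, and toss this coin until a path is accepted. The accepted path has law proportional to $Q_f-(1-\eta)\tilde Q_f$.

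The rule runs the trial and keeps a successful output with probability $1-\eta$. Otherwise it uses the sampler just described. The probability of using the sampler equals the total mass of $Q_f-(1-\eta)\tilde Q_f$, so the output has law $Q_f$.

**PROOF OF LEMMA 4.2.** We truncate a signed kernel, a device used for approximate reductions by Lou, Bresler and Pananjady (2024). Here the truncation is chosen so that its error has one sign. By enlarging $C$, we may assume that $\Lambda$ is large.

Let $H_j$ be the monic Hermite polynomials, so that $H_{j+1}(z)=zH_j(z)-jH_{j-1}(z)$. Put

$$w=\varepsilon\Lambda/8,\qquad A=\Lambda+4w=\tau-4w,\qquad z=y+\tau,\qquad K=\lfloor A\min(z-A,\tau-w)\rfloor,$$

and for $x=0,1,\dots$ define

$$k(y\mid x)=\varphi(y)\,\tau^{-x}H_x(z)\,I\{x\le K\}.$$

This vanishes unless $z\ge A$, so assume $z\ge A$.

*Positivity.* The ratios $\rho_j=H_{j+1}(z)/H_j(z)$ satisfy $\rho_0=z$ and $\rho_j=z-j/\rho_{j-1}$. Since $z-K/A\ge A$, induction gives $\rho_j\ge A$ for $j\le K$. Hence $k\ge0$.

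*Domination.* Put

$$S(t)=\sum_{j\le K}H_j(z)t^j/j!,\qquad G(t)=e^{tz-t^2/2}.$$

The Poisson mixture of $k(y\mid\cdot)$ equals $\varphi(y)e^{-\tau a}S(a)=\varphi(y-a)S(a)/G(a)$. The recurrence gives $S'(t)-(z-t)S(t)=t^K\{tH_K(z)-H_{K+1}(z)\}/K!$. Therefore

$$1-\frac{S(a)}{G(a)}=\int_0^a\pi(t)\,dt,\qquad \pi(t)=\frac{H_K(z)\,t^K(\rho_K-t)}{K!\,G(t)}.\tag{4.4}$$

Since $\pi\ge0$ on $[0,A]$, we have $0<S\le G$ there. This proves domination, and also shows that $\int_0^A\pi\le1$.

*Mass.* Let $|y-a|\le w$ and $0<t\le a+w$. Then

$$A(z-A)-t(z-t)=(A-t)(z-A-t)\ge6w^2,$$

$$A(\tau-w)-t(z-t)\ge(\Lambda+3w)\tau-(a+w)\tau\ge6w^2.$$

Consequently

$$(\log\pi)'(t)=\frac{K-t(z-t)}t-\frac1{\rho_K-t}\ge\frac{6w^2-1}{2\Lambda}-\frac1{3w}\ge c\Lambda .$$

Thus $\pi(t)\le e^{-c\Lambda^2}\pi(t+w)$ for $t\le a$, and (4.4) is at most $e^{-c\Lambda^2}$. Integrating over $|y-a|\le w$ shows that the mixture has mass at least $1-Ce^{-c\Lambda^2}$.

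*Normalization.* Only $x\le A(\tau-w)$ need be considered. For such $x$, the condition $x\le K$ means $y\ge y_0=x/A+A-\tau$. Take $z,S,G$ at $y=y_0$, where $K=x$. We have

$$\varphi(y)H_{j+1}(y+\tau)=(\tau-\partial_y)\{\varphi(y)H_j(y+\tau)\},\qquad \Phi(y_0)=\varphi(y_0)\int_0^\infty e^{-\tau t}G(t)\,dt.$$

These identities give

$$\int k(y\mid x)\,dy=1-\Phi(y_0)+\varphi(y_0)\sum_{j<x}\tau^{-j-1}H_j(z)\le1+\varphi(y_0)\int_0^\infty e^{-\tau t}\{S(t)-G(t)\}\,dt.$$

The integrand is nonpositive on $[0,A]$. For $t\ge A$, we have $S(t)\le(t/A)^xS(A)\le e^{x(t-A)/A}G(A)$. With $u=\tau-x/A\ge w$, the last display is therefore at most

$$1+\varphi(u)/u\le1+\varphi(w)/w.$$

Dividing $k$ by $1+\varphi(w)/w$ gives the required kernel.

**PROOF OF LEMMA 4.3.** Keep the path with probability $e^{-\Delta(Y)}$, where

$$\Delta(Y)=\sup_{g\in\mathcal F}\log\frac{dQ_{\bar g}}{dQ_g}(Y)=\sup_{g\in\mathcal F}\Big\{-n\int(g-\bar g)\,dY+\frac n2\|g-\bar g\|_2^2\Big\}.$$

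Taking $g=1$ shows that $\Delta\ge0$, and taking $g=f$ gives domination. Under $Q_{\bar f}$, orthogonality gives $\int(g-\bar g)\,dY=\sigma\int(g-\bar g)\,dW$. The class $\{g-\bar g\}$ has radius at most $Cm^{-(s\wedge1)}$ and satisfies the entropy bound of $\mathcal F$. By (4.3), $\int\Delta\,dQ_{\bar f}\le C(\gamma+\gamma^2)$, and this bounds the added failure probability.

**PROOF OF THEOREM 4.1.** Existence follows from Lemma 4.1, applied to a trial which always fails.

(a) We first check domination, conditionally on $g$. If $f\notin\mathcal G$, then $f\le B$, and (4.1) and Lemma 4.3 apply. In particular, the trial is dominated at $g$. If $f\in\mathcal G$, a change of measure and (4.2) give

$$\tilde Q_f(A)=E_g\Big[\prod_i\frac{f(X_i)}{g(X_i)};\ \text{success},\ Y\in A\Big]\le\int_A\frac{dQ_f}{dQ_g}\,d\tilde Q_g\le Q_f(A).$$

Averaging over $g$ preserves domination, so we have a white noise rule.

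Now fix $\varepsilon,\delta$ and let $\sigma\to0$. All estimates below are uniform in $f$. With probability tending to one, $\|f-g\|_\infty\le\delta$, and we work on this event. Step (ii) succeeds with probability tending to one, because $\Lambda^2\ge c\log^2n$, and because $\gamma\to0$ when $s>1$. Its cost is Poisson with mean $(1+\varepsilon)Bn$.

The functions $\log(h/g)$ form a compact class in the supremum norm. Hence, uniformly in $h\in\mathcal F$,

$$n^{-1}\sum_i\log\frac{h(X_i)}{g(X_i)}=-(1+\varepsilon)BD(g,h)+O(\delta)+o_p(1).$$

On success, the law of $Y$ is bounded by $Q_f$. Hence, by (4.3),

$$n^{-1}\log\frac{dQ_h}{dQ_g}(Y)=-\tfrac12\|h-g\|_2^2+O(\delta)+o_p(1).$$

For $h\in\mathcal G$ we have $BD(g,h)\ge\frac12\|h-g\|_2^2$, and compactness gives $D(g,h)\ge c(\varepsilon)>0$. If $\delta=\delta(\varepsilon)$ is small enough, (4.2) therefore holds with probability tending to one.

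The ratio $R$ is uniformly continuous on pairs at supremum distance at least $\varepsilon/2$. Decreasing $\delta$, we obtain $B\le\kappa^*(f)+2\varepsilon$, where $\kappa^*(f)=\max\{\kappa(f),\|f\|_\infty\}$. Thus, for small $\sigma$,

$$\sup_fP_f\{\sigma^2N>\kappa^*(f)+(L+5)\varepsilon\}\le2\varepsilon .$$

Let $\varepsilon\to0$ sufficiently slowly. At interior densities $\kappa^*=\kappa$, and Theorem 5.1(a) supplies the matching lower bound.

(b) Fix a small $\gamma_0\le1$. Let $m$ be a power of two with $\gamma=\sigma^{-1}m^{1/2-s}\in(\gamma_0/2,\gamma_0]$. Then

$$m\ge n^{1/(2s-1)},\qquad (nm)^{1/2}\le C(\gamma_0)\,\sigma^{-2s/(2s-1)}.$$

Take $\Lambda=C(\log m)^{1/2}$ with $C$ large. If $s=1$, use the histogram trial with parameters $(m,\Lambda,1)$. Its failure probability tends to zero, and its mean cost is $2\Lambda(nm)^{1/2}$.

If $s<1$, let $m_0$ be the largest power of two not exceeding $m/\log m$. Obtain the cell increments from the histogram trial with parameters $(m_0,\Lambda,1)$. This has mean cost at most $C(nm)^{1/2}$, and its failure probability tends to zero. We generate the Haar coefficients at the levels $l=m_0,2m_0,\dots,m/2$ separately.

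At level $l$, put $\tau_l=(m/l)^{1/4}$, and take a fresh Poisson sample of mean size $t_l=\tau_l(nl)^{1/2}$. Note that $\sum t_l\le C(nm)^{1/2}$. Consider one of the $l$ equal cells, whose halves have probabilities $p_+$ and $p_-$. The corresponding standardized Haar coefficient of $dY$ should be $\mathcal N(a,1)$, where

$$a=(nl)^{1/2}(p_+-p_-),\qquad|a|\le\delta_l=L\sigma^{-1}l^{-s-1/2}.$$

If the cell contains exactly one observation, let $\xi=\pm1$ according to its half. Otherwise let $\xi=0$. Then $E\xi=\tau_lae^{-\lambda}$, where $\lambda=t_l(p_++p_-)\le\lambda_l=Lt_l/l$.

Write $y^\circ=yI\{|y|\le\tau_l\}$, and draw $y$ from the probability density $\varphi(y)(1+\xi y^\circ/\tau_l)$. Its marginal density is

$$\varphi(y)(1+ae^{-\lambda}y^\circ)\le\varphi(y-a)e^{d_l(y)},\qquad d_l(y)=\delta_l|y|\big(\lambda_l+I\{|y|>\tau_l\}\big)+\tfrac12\delta_l^2 .$$

Keep $y$ with probability $e^{-d_l(y)}$, and otherwise fail. All these coordinates are independent, and they determine the increments over $m$ cells. After interpolation by Brownian bridges, $\tilde Q_f\le Q_{\bar f}$.

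Since $|y|$ is exactly half-normal, the added failure probability is at most

$$C\sum_l l\delta_l\{\varphi(\tau_l)+\lambda_l+\delta_l\}.$$

Here $l\delta_l\le L\gamma\tau_l^2$ and $\sum_l\tau_l^2\varphi(\tau_l)\le C$. Also $\tau_l^4\le2\log m$ and $\lambda_l+\delta_l\le C\tau_l^3(n/m)^{1/2}$, while $n/m$ is bounded by a positive power of $\sigma$. The display is therefore at most $C\gamma_0+o(1)$.

In both cases, apply Lemma 4.3 and then Lemma 4.1, with $\gamma_0$ and $\eta$ small and $k$ twice the mean cost, rounded up. The cost of the trial is Poisson, so it exceeds $k$ with probability tending to zero. This completes the proof.

## Optimality of the Second Class

The lower bounds rest on one observation. Exactness gives an identity for each alternative density, and these identities hold simultaneously. We may therefore choose the alternative after seeing the output.

**LEMMA 5.1.** Consider a white noise rule under $f\in\mathcal F$, and define $W$ by (1.3). If $g\in\mathcal F$ and $g\ge(1-\delta)f$, where $0\le\delta<1$, then almost surely

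$$E_f[(1-\delta)^N\mid Y]\le\exp\Big\{\sigma^{-1}\int(g-f)\,dW\Big\}.\tag{5.1}$$

This holds simultaneously for any countable collection of pairs $(g,\delta)$.

**THEOREM 5.1.** Let $f$ be interior and let $\varepsilon>0$.

(a) For every family of white noise rules, $P_f\{\sigma^2N\le\kappa(f)-\varepsilon\}\to0$ as $\sigma\to0$.

(b) If $\frac12<s\le1$, there is $c>0$ such that, for small $\sigma$, every white noise rule satisfies $P_f\{N\le c\sigma^{-2s/(2s-1)}\}\le\varepsilon$.

(c) If $s\le\frac12$, no white noise rule exists for any $\sigma>0$.

(d) Every white noise rule has $E_fN=\infty$.

**REMARK 5.1.** The alternatives used to prove (c) are infinitely differentiable. Hence, without a bound on the norm, no white noise rule exists for any degree of smoothness. Also, Carroll's rules satisfy both $N/n(d)\to1$ and $EN/n(d)\to1$ for suitable constants $n(d)$. Theorems 4.1(a) and 5.1(d) show that, for $s>1$, exactness is compatible with the first property, in probability, but never with the second.

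**PROOF OF LEMMA 5.1.** For every set $A$ of paths, $Q_g(A)=E_f[\Gamma_N;\,Y\in A]$. Therefore

$$E_f[\Gamma_N\mid Y]=\frac{dQ_g}{dQ_f}(Y)=\exp\Big\{\sigma^{-1}\int(g-f)\,dW-\frac n2\|g-f\|_2^2\Big\}.\tag{5.2}$$

Now use $\Gamma_N\ge(1-\delta)^N$.

**PROOF OF THEOREM 5.1.** For (a), fix $g\ne f$ in $\mathcal F$ and $0<t<R(f,g)$. Put $k=\lfloor tn\rfloor$, and choose

$$tD(f,g)<\mu_1<\mu_2<\tfrac12\|f-g\|_2^2.$$

Let $A$ be the event that $N\le k$, $\Gamma_k\ge e^{-n\mu_1}$ and $(dQ_g/dQ_f)(Y)\le e^{-n\mu_2}$. Then

$$e^{-n\mu_1}P_f(A)\le P_g(A)\le Q_g\{dQ_g/dQ_f\le e^{-n\mu_2}\}\le e^{-n\mu_2},$$

so $P_f(A)\to0$. By the law of large numbers and (5.2), the last two conditions defining $A$ hold with $P_f$-probability tending to one. Thus $P_f\{N\le tn\}\to0$, which proves (a).

For the other parts, let $\omega$ be smooth and supported in $(0,1)$, with $\int\omega=0$ and $\int\omega^2=1$. For each $m$, the variables

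$$Z_{mj}=m^{1/2}\int\omega(mx-j)\,dW(x),\qquad 0\le j<m,$$

are independent and standard normal. Put

$$e_m(x)=-\sum_j\operatorname{sign}(Z_{mj})\,\omega(mx-j),\qquad S_m=\sum_j|Z_{mj}|.$$

Then $\|e_m\|_\infty\le C$ and $\|e_m\|_{C^s}\le Cm^s$. There are finitely many sign patterns for each $m$, so Lemma 5.1 may be applied to the realized pattern. For that pattern, $\int e_m\,dW=-m^{-1/2}S_m$.

For (b), take $g=f+\lambda m^{-s}e_m$. For small $\lambda=\lambda(f)$, we have $g\in\mathcal F$, and (5.1) applies with $\delta=m^{-s}/2$. Put $a=\lambda\sigma^{-1}m^{-s-1/2}$. If $a\le1$, then $Ee^{-a|Z_{mj}|}\le e^{-ca}$. Since $(1-\delta)^N\ge\frac12$ on $\{N\le m^s\}$, taking expectations gives

$$P_f\{N\le m^s\}\le2Ee^{-aS_m}\le2\exp\{-c\lambda\sigma^{-1}m^{1/2-s}\}.$$

Choose $m=\lfloor(M\sigma)^{-2/(2s-1)}\rfloor$, with $M$ a large constant. Then $a\le1$ for small $\sigma$, and the right side is at most $2e^{-c\lambda M}\le\varepsilon$.

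For (c), take

$$g=f+\lambda\sum_{i=0}^J2^{-i/2}e_{2^i}.$$

Since $\sum_i2^{-i/2}\min(1,2^i|x-x'|)\le C|x-x'|^{1/2}$, one small $\lambda$ ensures that $g\in\mathcal F$ and $g\ge f/2$ for all $J$ and all signs. By (5.1),

$$E_f[2^{-N}\mid Y]\le\exp\Big\{-\lambda\sigma^{-1}\sum_{i=0}^J2^{-i}S_{2^i}\Big\}.$$

Chebyshev's inequality and the Borel–Cantelli lemma give $2^{-i}S_{2^i}\to(2/\pi)^{1/2}$ almost surely. Letting $J\to\infty$, we obtain $E_f2^{-N}=0$, contrary to $N<\infty$.

For (d), fix $m$ and take $g=f+ue_m$ with $u>0$ small. Then (5.1), with $\delta=Cu$, gives

$$1-Cu\,E_f[N\mid Y]\le\exp\{-u\sigma^{-1}m^{-1/2}S_m\}.$$

Let $u\to0$ along a sequence, and then take expectations. This gives $E_fN\ge c\sigma^{-1}m^{1/2}$ for every $m$, and the proof is complete.

## REFERENCES

[1] Brown, L.D. and Zhang, C.-H. (1998). Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Ann. Statist.* (26) 279-287.

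[2] Burkholder, D.L. and Gundy, R.F. (1970). Extrapolation and interpolation of quasi-linear operators on martingales. *Acta Math.* (124) 249-304.

[3] Carroll, R.J. (1975). On sequential density estimation. Institute of Statistics Mimeo Series #1025, University of North Carolina at Chapel Hill. Published in *Z. Wahrsch. Verw. Gebiete* (36) (1976) 137-151.

[4] Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. *Ann. Statist.* (51) 1510-1541.

[5] Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R.I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.* (44) 2695-2725.

[6] Efromovich, S. (1995). Sequential nonparametric estimation with assigned risk. *Ann. Statist.* (23) 1376-1392.

[7] Giné, E. and Nickl, R. (2016). *Mathematical Foundations of Infinite-Dimensional Statistical Models.* Cambridge University Press.

[8] Holtz, O., Nazarov, F. and Peres, Y. (2011). New coins from old, smoothly. *Constr. Approx.* (33) 331-363.

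[9] Keane, M.S. and O'Brien, G.L. (1994). A Bernoulli factory. *ACM Trans. Model. Comput. Simul.* (4) 213-219.

[10] Li, Z. and Liu, T. (2026). Ranking experiments under sequential sampling. arXiv:2608.19897.

[11] Lou, M., Bresler, G. and Pananjady, A. (2024). Computationally efficient reductions between some statistical models. arXiv:2402.07717.

[12] Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.* (24) 2399-2430.

[13] Pfanzagl, J. (2000). On local uniformity for estimators and confidence limits. *J. Statist. Plann. Inference* (84) 27-53.

[14] Rhee, C.-H. and Glynn, P.W. (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res.* (63) 1026-1043.

[15] Rosenblatt, M. (1956). Remarks on some nonparametric estimates of a density function. *Ann. Math. Statist.* (27) 832-837.

[16] Rychlik, T. (1995). A class of unbiased kernel estimates of a probability density function. *Appl. Math. (Warsaw)* (22) 485-497.

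[17] Stein, C. (1945). A two-sample test for a linear hypothesis whose power is independent of the variance. *Ann. Math. Statist.* (16) 243-258.

[18] Stute, W. (1983). Sequential fixed-width confidence intervals for a nonparametric density function. *Z. Wahrsch. Verw. Gebiete* (62) 113-123.

[19] Taylor, J. (2026). Dice enterprises and polynomial approximation: uniform query tails. arXiv:2610.38964.

[20] Xu, Y. and Martinsek, A.T. (1995). Sequential confidence bands for densities. *Ann. Statist.* (23) 2218-2240.
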